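# How Many Bridges Can Global Optimal Path-Based Clustering Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The global optimal path-based clustering (GOPC) algorithm of Liu and Zhang solves the $k$-medoids problem for the minimax distance. Its stated limitation is that it cannot separate connected clusters. We ask how many connections it takes to defeat it, and find the threshold for two planted clusters of $n$ objects with independent exponential dissimilarities. The threshold is $n^{2/3}$ bridges when the clusters are equally dense, and $n^{1/3}$ when their densities differ by a fixed factor. One formula covers both cases and everything between them. Below the threshold, GOPC misclassifies $o(n)$ objects. Above it, no edge of the minimum spanning tree gives a cut that beats chance. For equal densities we also prove that, once the number of bridges diverges, no function of the minimax distances beats chance anywhere in the range where GOPC succeeds. GOPC then declares almost every object to be noise, and its rule for reassigning noise recovers the clusters.

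## 1 Introduction

Path-based clustering judges two objects to be close when a chain of short steps joins them. Given a weighted complete graph, the *minimax distance* $d_{v,v'}$ is the smallest possible value of the largest weight on a path from $v$ to $v'$. It is attained in the minimum spanning tree (MST).

The GOPC algorithm [1] finds $k$ medoids that minimize the total minimax distance from each object to its nearest medoid. Objects with several nearest medoids are called *noise*, and can be reassigned along the MST. Liu and Zhang motivate the method by a separation property: minimax distances within a cluster are smaller than those between clusters. A single short edge between two clusters destroys this property. It is natural to ask whether it also destroys the output and, if not, how many such edges are needed.

We study two clusters $A$ and $B$ of $n$ objects each. The weights are independent exponential variables, with rate $(1+\delta)/n$ inside $A$, rate $1/n$ inside $B$, and rate $\eta/n$ between them. Here $\delta\in[0,1]$ and $\eta\in(0,1]$ may depend on $n$. An edge between the clusters is a *bridge*. Up to constants, $\eta n$ is the expected number of objects whose nearest neighbor is in the other cluster, and each such object is an end of a bridge in the MST.

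The outcome is decided by
$$\Lambda=n^{2/3}\eta(\delta+\eta).$$
GOPC recovers the clusters if $\Lambda\to0$ (Theorem 2), and every cut of the MST fails if $\Lambda\to\infty$ (Theorem 4). Table 1 compares this with the reach of the minimax distances alone (Theorem 5).

**Table 1. Thresholds**

| Statement | True when | False when |
|---|---|---|
| The separation property holds ($\delta=0$) | $\eta n\ll1/\log n$ | $\eta n\gg1/\log n$ |
| Some function of $d$ recovers the clusters ($\delta=0$) | $\eta n\ll1$ | $1\ll\eta n\ll n^{2/3}$ |
| GOPC recovers them ($\delta=0$) | $\eta n\ll n^{2/3}$ | $\eta n\gg n^{2/3}$ |
| GOPC recovers them ($\delta>0$ fixed) | $\eta n\ll n^{1/3}$ | $\eta n\gg n^{1/3}$ |

Section 2 discusses earlier work. Section 3 proves that GOPC succeeds below the threshold, Section 4 proves the impossibility results, and Section 5 concludes.

## 2 Related work

Zahn [2] proposed clustering by deleting MST edges. Fischer and Buhmann [3] built an objective function on the minimax distance, and Fischer, Roth and Buhmann [4] turned that distance into a kernel. Draganov et al. [5] showed that center-based objectives can be optimized on any ultrametric, for all $k$ at once, by sorting. These works do not determine when the solution recovers planted clusters.

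The recovery guarantees that we know of need some form of separation. Makarychev and Makarychev [6] use a stability assumption under which each cluster is a subtree of the MST. Little, Maggioni and Murphy [7] analyze spectral clustering with the minimax distance after removing noise. Ghoshdastidar, Perrot and von Luxburg [8] determine the order of separation that single linkage needs in a planted Gaussian model. For Euclidean samples, Hartigan [9] and Penrose [10] use percolation to show that the single-linkage tree captures a fraction of each dense region. In our setting the MST may contain polynomially many bridges.

The exponents come from critical random graphs. The MST of a single cluster has diameter of order $n^{1/3}$ [11]. Konarovskyi and Limic [12] identified cross-class edge probabilities of order $n^{-4/3}$ as a critical regime for the component sizes of the block model. This is our threshold scale when $\delta=0$. Addario-Berry and Barrett [13] found a transition at $n^{1/3}$ sources for invasion percolation on one cluster. We borrow two ideas: the uniform attachment of late components to the giant, used in [14], and Sellke's threshold construction for epidemics [15].

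## 3 Analysis of the method

Table 2 collects the notation. The symbols $\lesssim$, $\asymp$ and $c$ involve positive absolute constants, and apply for large $n$. Constants in $O(\cdot)$ may depend on a fixed small parameter $\gamma$. "W.h.p." means with probability tending to one.

**Table 2. Mathematical notation**

| Notation | Description |
|---|---|
| $U$ | The dataset $A\cup B$ |
| $G(t)$ | The graph of edges of weight at most $t$; we call $t$ time |
| $G_i(t)$ | Its restriction to cluster $i\in\{A,B\}$ |
| $C_t(M)$ | The union of the components of $G(t)$ that meet $M$ |
| $a,\ b$ | $\lvert C\cap A\rvert$ and $\lvert C\cap B\rvert$, for a component $C$ |
| $\sigma$ | $\delta+\eta$ |

### 3.1 Problem formulation

Since $d_{v,v'}\le t$ exactly when $v$ and $v'$ are connected in $G(t)$, the objective is
$$\Phi(M)=\sum_{v\in U}\min_{m\in M}d_{v,m}=\int_0^\infty\bigl(2n-|C_t(M)|\bigr)\,dt. \tag{1}$$
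Let $E_k=\min_{|M|=k}\Phi(M)$. GOPC attains this minimum [1], and its *decision graph* plots $r_k=E_{k-1}-E_k$. We take $k=2$, and our results hold for every optimal pair $\{m_1,m_2\}$. Noise is reassigned by the rule of [1, Sec. 3.4]: the two ends of any MST edge that touches noise go into the same cluster.

**Property 1.** *The output of GOPC consists of the two sides of the MST edge at which $C_t(m_1)$ and $C_t(m_2)$ merge.*

*Proof.* The objects with a unique nearest medoid are those in the two components just before they merge. The merging edge therefore touches no noise. Every other MST edge lies inside one of these components or touches noise. ∎

**Definition 1.** The *overlap* of $S\subset U$ is $\mathrm{ov}(S)=\bigl||S\cap A|-|S\cap B|\bigr|/n$.

The partition $\{S,U\setminus S\}$ misclassifies a fraction $(1-\mathrm{ov}(S))/2$ of the objects. Thus overlap $1$ is perfect and overlap $0$ is chance.

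Besides the Harris, van den Berg–Kesten (BK) and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities, we use three published facts. For $s>1$, let $\theta(s)$ be the positive solution of $\theta=1-e^{-s\theta}$.

- **(F1)** [16] Fix $c>0$, and let $\varepsilon=O(1)$ and $\varepsilon^3n\to\infty$. With probability $1-\exp(-\Omega(\varepsilon^3n))$, the largest component of the Erdős–Rényi graph $G(n,(1+\varepsilon)/n)$ has size within $c\varepsilon n$ of $\theta(1+\varepsilon)n$, and all others have size at most $c\varepsilon n$.
- **(F2)** [17, Thm. 1.4 and Sec. 2.1] For $\varepsilon\ge0$, the component of a given vertex of that graph has expected size $\lesssim n^{1/3}+\varepsilon^2n$.
- **(F3)** [18] Suppose that edges are independent and the component $C(v)$ of every vertex has expected size at most $\chi$. Then $\mathbb E|C(v)|^2\le\chi^3$ and $\mathbb E|C(v)|^3\le3\chi^5$.

### 3.2 Properties of cores

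A *core* $K$ is a union of components of $G(t_0)$ that meets both clusters. It is chosen using only the weights at most $t_0$ and, possibly, independent randomness. For $t\ge t_0$ put
$$K(t)=C_t(K),\qquad x=|K(t)\cap A|/n,\qquad y=|K(t)\cap B|/n.$$
An outside component $C$ is *absorbed* when an MST edge joins it to $K(t)$. This happens through an endpoint in $K(t)\cap A$ or in $K(t)\cap B$ at the respective rates
$$R_A=x\bigl((1+\delta)a+\eta b\bigr),\qquad R_B=y(\eta a+b).$$
For each absorption, with $x$ and $y$ taken just before it, define
$$\alpha=\frac a{nx+a},\quad \beta=\frac b{ny+b},\quad \pi_i=\frac{R_i}{R_A+R_B},\quad \kappa=\alpha\pi_B+\beta\pi_A.$$
Define $\varphi:U\to K$ to be the identity on $K$, and let each absorbed component inherit the value at the endpoint to which it attaches. The fibers of $\varphi$ are subtrees of the MST. Let $\mathcal F$ be generated by the weights at most $t_0$, the extra randomness, and the whole process $K(t)$.

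**Lemma 1.** *For an $\mathcal F$-measurable set $J\subset K$, let $p_i=|J\cap i|/|K\cap i|$ and $P_i=|\varphi^{-1}(J)\cap i|/n$. Then $\mathbb E[P_i\mid\mathcal F]$ is a convex combination of $p_A$ and $p_B$ whose coefficients do not depend on $J$. Moreover,*
$$\mathbb E[P_A-P_B\mid\mathcal F]=(p_A-p_B)\prod(1-\kappa),\qquad \operatorname{Var}(P_i\mid\mathcal F)\le\tfrac14\sum(\alpha^2+\beta^2),$$
*where the product and sum run over all absorptions.*

*Proof.* By memorylessness, an absorbing edge is selected in proportion to its rate, and the selection does not affect the later sets $K(t)$. Given $\mathcal F$, the endpoints are therefore independent. Each lies in cluster $i$ with probability $\pi_i$, and is then uniform in that part of the current core.

Let $p_A,p_B$ now denote the running fractions of the core in $\varphi^{-1}(J)$, and let $I$ indicate that the endpoint is in this set. An absorption acts by
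$$p_A\mapsto(1-\alpha)p_A+\alpha I,\qquad p_B\mapsto(1-\beta)p_B+\beta I,$$
where $I$ has conditional mean $\pi_Ap_A+\pi_Bp_B$. The mean update is a stochastic matrix that multiplies $p_A-p_B$ by $1-\kappa$. This proves the claims about the means.

It follows that each increment of the Doob martingale of $P_i$ is a centered indicator times a convex combination of $\alpha$ and $\beta$. This gives the variance bound. ∎

Next, give each object of $A$ an independent $\mathrm{Exp}(1)$ mark. Let $K(h,t)$ be the union of the components of $G(t)$ containing a mark at most $h$, and define $x,y$ for it as above.

**Lemma 2** (Sellke's construction). *Along any path on which $h$ and $t$ are nondecreasing, the process $(x,y)$ can be realized so that*
$$x=F_A(u_A),\quad y=F_B(u_B),\qquad u_A=h+t\bigl((1+\delta)x+\eta y\bigr),\quad u_B=t(\eta x+y),$$
*where each $F_i$ is the empirical distribution function of $n$ independent $\mathrm{Exp}(1)$ variables.*

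*Proof.* Find the sets $K(h,t)$ at finitely many points of the path, in order, by breadth-first search. The *load* on an undiscovered object is $t$ times the total rate of its edges to processed objects, plus $h$ if it is in $A$.

Processing an object, or moving along the path, raises the loads. By memorylessness, each undiscovered object is then found independently with probability $1-e^{-\Delta}$, where $\Delta$ is its increase in load. The same holds if each object is found when its load reaches a private $\mathrm{Exp}(1)$ threshold. Whenever the search halts, the loads are $u_A$ and $u_B$. ∎

### 3.3 Properties of medoids

For the rest of Section 3, assume $\Lambda\to0$. Choose $\omega\to\infty$ with $\omega\le\log n$ and $\omega^{12}\Lambda\to0$, and set
$$w=\omega n^{-1/3},\qquad w_*=\omega^3n^{-1/3},\qquad t_*=1+w_*,\qquad T=3\log n.$$
Then
$$n\eta(\delta+w_*)w_*\le\omega^3\Lambda+\omega^6\Lambda^{1/2}\to0. \tag{2}$$

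The graphs $G_i(t)$ are Erdős–Rényi graphs with critical times $t_A=1/(1+\delta)$ and $t_B=1$. Both are connected at time $T$ w.h.p. Put $\varepsilon_i=\min(|t-t_i|,1)$.

Call cluster $i$ *active* when $t\ge t_i+w$. In that case let $\Gamma_i(t)$ be the component of $G_i(t)$ containing the largest component of $G_i(t_i+w)$, with ties broken by a fixed order. Let $\Gamma(t)$ be the union of the active $\Gamma_i(t)$, and let $K(t)=C_t(\Gamma(t))$.

**Lemma 3.** *W.h.p., for all $t\le T$ and all active $i$,*
$$|\Gamma_i(t)|\asymp n\varepsilon_i,\qquad \frac t{t_i}\Bigl(1-\frac{|\Gamma_i(t)|}n\Bigr)\le1-c\varepsilon_i. \tag{3}$$

*Proof.* Write $s=t/t_i$. On $(1,3]$ we have $\theta(s)\asymp s-1$ and $s(1-\theta(s))\le1-c(s-1)$. Apply (F1), with a small constant, on a geometric grid of values of $s-1$ whose ratio is a constant close to $1$. The failure probabilities have sum $o(1)$.

The largest component at one grid point exceeds the second largest at the next, so the largest components are nested. Monotonicity between grid points gives (3) for $s\le3$.

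At $s=3$ we have $|\Gamma_i|>0.93n$. The remaining objects of the cluster acquire edges to this set independently. By DKW, $1-|\Gamma_i(t)|/n\le0.07e^{-0.9(s-3)}+n^{-1/3}$ for all $s\ge3$, which gives (3) up to time $T$. ∎

Let $\mathcal G_t$ be the event that (3) holds at time $t$. Put $\chi_i=1/\varepsilon_i$ if $\varepsilon_i\ge w$, and $\chi_i=nw^2$ otherwise. Let $\chi=\max(\chi_A,\chi_B)$. By (2), $t\eta\chi\to0$ uniformly for $t\le T$.

**Lemma 4.** *Let $t\le T$, and let $W$ be $\Gamma(t)$ or $K(t)$. Condition on $W$ and on the weights at most $t$ that touch it, leaving the bridges unexposed if $W=\Gamma(t)$. On $\mathcal G_t$, the components of $G(t)-W$ satisfy $\mathbb E|C(v)|\lesssim\chi$ and*
$$\mathbb E\sum_Ca^2\lesssim n\chi_A,\qquad \mathbb E\sum_Cb^2\lesssim n\chi_B,\qquad \mathbb E\sum_Cab\lesssim nt\eta\chi_A\chi_B,$$
$$\mathbb E\sum_C|C|^3\lesssim n\chi^3,\qquad \mathbb E\sum_C|C|^4\lesssim n\chi^5.$$

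*Proof.* Outside $W$ we know only that no component of an active $G_i(t_i+w)$ beat the chosen one. This event is preserved by deleting edges. By Harris's inequality, we may bound the expectations using independent edges.

Without bridges, the expected component size in cluster $i$ is then $\lesssim\chi_i$. If $\varepsilon_i\ge w$, the mean degree is at most $1-c\varepsilon_i$, and we count paths. Otherwise we use (F2).

Now split a path at its bridges. By BK, each bridge into cluster $j$ contributes a factor $\lesssim t\eta\chi_j=o(1)$. Summing the geometric series gives the bound on $\mathbb E|C(v)|$ and the first line. The second line follows from (F3). ∎

Let $L(t)$ be the size of the largest component of $G(t)$ outside $K(t)$.

**Lemma 5.** *For $1+w\le t\le T$ we have $\mathbb E[\,|K(t)|\,;\mathcal G_t]\lesssim n\varepsilon_A$. Moreover, w.h.p.:*

1. *$\Gamma_A(t_*)$ and $\Gamma_B(t_*)$ lie in different components $H_A,H_B$ of $G(t_*)$, and $|H_i\setminus\Gamma_i(t_*)|=o(nw_*)$;*
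2. *$\int_0^\infty L(t)\,dt\le\omega^4n^{1/3}$.*

*Proof.* Every edge of $G(t)$ leaving $\Gamma_i(t)$ is a bridge. Let $N_i$ be the union of the components of $G(t)-\Gamma(t)$ adjacent to $\Gamma_i(t)$. On $\mathcal G_t$, Lemma 4 bounds its conditional mean size by a constant times $|\Gamma_i(t)|\,t\eta\chi$. Since $K(t)=\Gamma(t)\cup N_A\cup N_B$ and $\varepsilon_B\le\varepsilon_A$, the bound on $|K(t)|$ follows.

At time $t_*$ we have $\varepsilon_A\le\delta+w_*$ and $\chi=1/w_*$. Hence $\mathbb E|N_i|\lesssim n\eta(\delta+w_*)/w_*=o(nw_*)$ by (2).

A connection between $\Gamma_A$ and $\Gamma_B$ requires a bridge from $\Gamma_A\cup N_A$ to $\Gamma_B$. The set $N_A$ is determined without examining bridges at $\Gamma_B$. The expected number of these bridges is therefore $\lesssim n\eta(\delta+w_*)w_*\to0$. This proves claim 1.

Finally, $L^4\le\sum_C|C|^4$, so
$$\int_0^T\mathbb E[L(t);\mathcal G_t]\,dt\lesssim n^{1/4}\int_0^T\chi^{5/4}dt\lesssim n^{1/4}\bigl(T+w^{-1/4}+w(nw^2)^{5/4}\bigr)\lesssim\omega^{7/2}n^{1/3}.$$
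W.h.p. $L(t)=0$ for $t\ge T$. Lemma 3 and Markov's inequality give claim 2. ∎

**Theorem 1.** *If $\Lambda\to0$, then w.h.p. every optimal pair of medoids has one member in $H_A$ and one in $H_B$.*

*Proof.* Pick $v_i\in\Gamma_i(t_i+w)$, and let $M^*=\{v_A,v_B\}$. A component of $G(t)$ that misses $M^*$ has size at most $L(t)$. By (1), every set $M$ satisfies
$$\Phi(M)\ge\Phi(M^*)-|M|\,\omega^4n^{1/3}. \tag{4}$$
If $M$ misses $H_i$, then $C_t(M)$ misses $C_t(v_i)$ for all $t\le t_*$. By (3), $\int_0^{t_*}|C_t(v_i)|\,dt\gtrsim nw_*^2=\omega^6n^{1/3}$. For such $M$,
$$\Phi(M)\ge\Phi(M^*)+\bigl(c\omega^6-|M|\,\omega^4\bigr)n^{1/3}. \tag{5}$$
Thus a pair that misses $H_A$ or $H_B$ is not optimal. ∎

This explains the form of $\Lambda$. When the giant component of $B$ is born it has about $n^{2/3}$ objects, while that of $A$ has about $n(\delta+n^{-1/3})$. The expected number of short bridges between these two sets tends to $0$, or to $\infty$, exactly when $\Lambda$ does.

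### 3.4 Outlier or noise problem

**Theorem 2.** *If $\Lambda\to0$, the overlap of the output of GOPC tends to $1$ in probability. If also $\delta\to0$ and $\eta n\to\infty$, the fraction of objects declared to be noise tends to $1$ in probability.*

*Proof.* Use the core $K=H_A\cup H_B$ at time $t_*$, and take $J=H_A$. The sets $\varphi^{-1}(H_A)$ and $\varphi^{-1}(H_B)$ are complementary subtrees of the MST, joined by the edge at which $H_A$ and $H_B$ become connected. By Theorem 1 and Property 1, they are the output. Lemmas 3 and 5 give $p_A\to1$ and $p_B\to0$ in probability.

We claim that $\sum\kappa\to0$ in probability. Given the weights at most $t$ that touch $K(t)$, this sum grows with intensity $\mathbb E\sum_C(\alpha R_B+\beta R_A)$. On $\mathcal G_t$ we have $\min(x,y)\gtrsim\varepsilon_B$. By Lemma 4, the intensity is at most
$$\mathbb E\sum_C\Bigl[\frac{y}{nx}\,a(\eta a+b)+\frac{x}{ny}\,b(2a+\eta b)\Bigr]\lesssim\frac{x+y}{\varepsilon_B}\cdot\frac{t\eta}{\varepsilon_A\varepsilon_B}.$$
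Since $\mathbb E[x+y;\mathcal G_t]\lesssim\varepsilon_A$, the expected total contribution from times $t\le T$ at which $\mathcal G_t$ holds is
$$\lesssim\int_{t_*}^T\frac{t\eta}{\varepsilon_B^2}\,dt\lesssim\frac\eta{w_*}+\eta T^2\to0.$$
W.h.p. there is no other contribution, which proves the claim.

Lemma 1 now gives $\mathbb E[P_A-P_B\mid\mathcal F]\to1$ in probability. As $P_A-P_B\le1$, the overlap tends to $1$.

For the second statement, fix $\gamma\in(0,1)$. The sets $\Gamma_i(1+\gamma)$ have size $\gtrsim\gamma n$ and are independent of the bridges. Since $\eta n\to\infty$, they are joined in $G(1+\gamma)$ w.h.p. Every object outside $K(1+\gamma)$ is then noise. Apply Lemma 5 and Markov's inequality, and let $\gamma\to0$. ∎

### 3.5 Estimating the number of clusters

Liu and Zhang choose $k$ by looking for a cliff in the decision graph. A cliff after $k=2$ is present throughout the range of Theorem 2.

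**Theorem 3.** *If $\Lambda\to0$, then $r_2/r_3\to\infty$ in probability.*

*Proof.* We have $E_2\le\Phi(M^*)$, so (4) gives $r_3\le3\omega^4n^{1/3}$. A single medoid misses $H_A$ or $H_B$, so (5) gives $r_2\gtrsim\omega^6n^{1/3}$. ∎

## 4 Comparison with other methods

### 4.1 Methods that cut the MST

In this subsection assume $\Lambda\to\infty$, and fix $\gamma\in(0,1/100)$. We construct a nearly connected core whose absorptions are small but have large total $\kappa$. Lemma 1 will then force $A$ and $B$ to be spread over the MST in the same way.

Let $\lambda$ be the largest eigenvalue of $\begin{pmatrix}1+\delta&\eta\\ \eta&1\end{pmatrix}$, with eigenvector $(1,\nu)$. Then $1+\sigma/2\le\lambda\le1+\sigma$ and $0<\nu\le1$. Write $\ell(s)=-\log(1-s)$ and $\psi(s)=\ell(s)/s$, so that $\psi'\ge1/2$. Set
$$\rho=\Lambda^{-1/4},\quad h_1=\rho\sigma^2,\quad t_1=\frac{1+\gamma\sigma}\lambda,\quad t_2=\frac{1+\sigma/4}\lambda,\quad t_3=\psi(1-\gamma)+1.$$
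On $[t_1,t_2]$ we have $t\ge1/3$ and $\sigma/8\le1-t\le\sigma$.

In Lemma 2, first raise $h$ from $0$ to $h_1$ at time $t_1$, and then raise $t$. Our core is $K=K(h_1,t_1)$.

Put $z=\sqrt{\eta\sigma}$, so that $\eta\le z\le\sigma$ and $nz^3=\Lambda^{3/2}$. Define
$$\zeta(s)=z^{7/4}s^{1/4}+zs\le z^2+2zs.$$
Then $\zeta$ increases and $\zeta(s)/s$ decreases.

The process $e^s(F_i(s)-1+e^{-s})$ is a martingale with variance $(e^s-1)/n$. Apply Kolmogorov's inequality on each interval $[0,2^jz]$, $j\in\mathbb Z$, at level $\rho^2\zeta(2^{j-1}z)$. It shows that $|F_i(s)-1+e^{-s}|\le\rho^2\zeta(s)$ for all $s\le3t_3+1$, except with probability
$$O\Bigl(\frac1{\rho^4nz^3}\sum_{j\in\mathbb Z}\frac{2^j}{(2^{j/4}+2^j)^2}\Bigr)=O(\Lambda^{-1/2}).$$
We work on this event. Up to time $t_3$, every state $(x,y)$, including those just before a jump, has both coordinates bounded away from $1$ and satisfies
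$$\ell(x)=u_A+O(\rho^2\zeta(u_A)),\qquad \ell(y)=u_B+O(\rho^2\zeta(u_B)). \tag{6}$$

**Lemma 6.** *Let $t=(1+\varepsilon)/\lambda\in[t_1,t_2]$. Every state at time $t$ has $y\le(9x/\sigma+o(1))\eta$. If $h=h_1$, then $\varepsilon/20\le x\lesssim\varepsilon$ and $y\asymp\eta\varepsilon/\sigma$.*

*Proof.* The second equation of (6) gives
$$\ell(y)-ty=t\eta x+O\bigl(\rho^2\sigma(\eta+y)\bigr). \tag{7}$$
The left side is at least $\sigma y/8$, which proves the first claim.

Adding the two equations of (6) with weights $1$ and $\nu$ gives
$$[\ell(x)-x]+\nu[\ell(y)-y]=h+\varepsilon(x+\nu y)+O\bigl(\rho^2\sigma(\sigma+x+y)\bigr). \tag{8}$$
Let $h=h_1$, and note that $\gamma\sigma\le\varepsilon\le1/2$. Suppose that $x<\varepsilon/20$. Then $y\le\varepsilon/2$. Since $\ell(s)-s\le s^2$ for $s\le1/2$, the left side of (8) is at most $\varepsilon(x+\nu y)$. The right side is larger, because $h_1$ dominates the error. This contradiction shows that $x\ge\varepsilon/20$.

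It follows that $y\le10x$. Now (8) and $\ell(x)-x\ge x^2/2$ give $x\lesssim\varepsilon$, and hence $y\lesssim\eta\varepsilon/\sigma$.

The lower bound on $y$ is clear if $y>\eta/2$. Otherwise the left side of (7) is at most $2\sigma y$, and the bound follows from $x\ge\varepsilon/20$. ∎

**Lemma 7.** *Let $(x,y)\le(x',y')$ be two states at the same time $t\le t_3$, with $x\ge\gamma^2\sigma$. Put $\alpha=1-x/x'$ and $\beta=1-y/y'$. Then $y\le2x$, $\alpha=O(\rho\sigma/x')$, and*
$$\beta\le2\alpha\quad\text{or}\quad\beta=O\bigl(\rho^2g(y/z)\bigr),\qquad\text{where } g(s)=\frac{s^{1/4}+s}{1+s^2}.$$
*In particular, $\alpha$ and $\beta$ are $O(\rho)$.*

*Proof.* We have $u_A\ge\gamma^2\sigma/3$ and $u_B\ge\gamma^2z^2/3$. Hence $\zeta(u_A)=O(\sigma u_A)$ and $\zeta(u_B)=O(u_B)$, and (6) implies $u_A=O(x)$ and $u_B=O(y)$. With $q=y/x$, dividing (6) by $x$ and $y$ gives
$$\psi(x)=t(1+\delta)+t\eta q+O(\rho\sigma),\qquad \psi(y)=t+\frac{t\eta}q+O\Bigl(\frac{\rho^2\zeta(y)}y\Bigr). \tag{9}$$
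If $q\ge1$, then $(y-x)/2\le\psi(y)-\psi(x)\le O(\rho\sigma)=o(x)$. Thus $q\le2$, and likewise $q'=y'/x'\le2$.

Subtracting (9) for the two states gives
$$\frac{x'-x}2\le t\eta(q'-q)+O(\rho\sigma),\qquad \frac{y'-y}2\le t\eta\Bigl(\frac1{q'}-\frac1q\Bigr)+O\Bigl(\frac{\rho^2\zeta(y)}y\Bigr).$$
Add $qq'$ times the second inequality to the first. The terms in $\eta$ cancel, leaving
$$x'-x=O\bigl(\rho\sigma+\rho^2\zeta(y)/x\bigr)=O(\rho\sigma).$$

If $\beta>2\alpha$, then
$$\frac1q-\frac1{q'}=\frac{\beta-\alpha}{q(1-\alpha)}\ge\frac\beta{2q}.$$
The second inequality, multiplied by $y$, now yields $\beta(y^2+t\eta x)=O(\rho^2\zeta(y))$. Since $\eta x\ge\gamma^2z^2$, this is the claimed bound. ∎

**Lemma 8.** *W.h.p. the core $K$ has the following properties.*

1. *One component $H$ of $G(t_1)$ contains all but a fraction $\lesssim\gamma$ of both $K\cap A$ and $K\cap B$.*
2. *$\sum(\alpha^2+\beta^2)\le3\gamma^2$.*
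3. *$\prod(1-\kappa)\lesssim\gamma^{1/38}$.*

*Proof.* (1) As $h$ rises, components of $G(t_1)$ are added one at a time. Let $H$ be the one that first makes $x\ge\gamma^2\sigma$. It exists by Lemma 6. Before it is added, $x<\gamma^2\sigma$ and $y\lesssim\gamma^2\eta$, whereas the values at $h_1$ are $x\asymp\gamma\sigma$ and $y\asymp\gamma\eta$. Between its addition and $h_1$, both coordinates grow by a factor $1+o(1)$, by Lemma 7.

(2) For the absorptions up to time $t_3$, Lemma 7 gives
$$\sum\alpha^2=O(\rho\sigma)\sum\frac{x'-x}{x'^2}=O(\rho).$$
Since $y'\le2y$ and $g(s)\le4g(s')$ for $s\le s'\le2s$, it also gives
$$\sum\beta^2\le4\sum\alpha^2+O(\rho^2)\int_0^\infty g(s)\frac{ds}s=O(\rho).$$
At time $t_3$, (9) gives $\psi(x),\psi(y)\ge t_3-o(1)$, so $x,y\ge1-\gamma$. Later absorptions contribute at most $2\gamma^2/(1-\gamma)^2$.

(3) Let $Z_i=\sum\beta\pi_i$, summed over the absorptions in $(t_1,t_2]$. Given the sets $K(s)$ for $s\le t$, the graph $G(t)-K(t)$ has independent edges. For its components define
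$$I_1=\mathbb E\sum_C\frac{ab}{ny+b},\qquad I_2=\mathbb E\sum_C\frac{b^2}{ny+b}.$$
The intensity of $Z_A$ is at least $xI_1$, and that of $Z_B$ equals $y(\eta I_1+I_2)$. We claim that
$$I_2\le\frac{1/y+\eta I_1}{1-t}. \tag{10}$$

Write $f(v)=1/(ny+|C(v)\cap B|)$. Then $I_2$ is the expected sum of $f(v)$ over connected ordered pairs $v,v'\in B$. Likewise, $I_1$ is the expected sum of $f(v)$ over connected pairs $v\in B$, $v''\in A$.

The expected number of simple paths from $v$ inside $B$ is at most $1/(1-t)$. Pairs connected inside $B$ therefore contribute at most $1/(y(1-t))$ to $I_2$.

For any other pair, take a simple path from $v$ to $v'$. Let $v''$ be its last object in $A$, and let $Q$ be its part from $v''$ to $v'$. Then $Q$ is present, and $v$ is connected to $v''$ without the edges of $Q$. Inserting edges can only lower $f(v)$, so
$$\mathbb E[f(v);\ Q\text{ present},\ v\leftrightarrow v''\text{ off }Q]\le\mathbb P(Q\text{ present})\,\mathbb E[f(v);\ v\leftrightarrow v''].$$
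For fixed $v''$, the probabilities $\mathbb P(Q\text{ present})$ sum to at most $\eta/(1-t)$. Summing over $v$ and $v''$ proves (10).

Since $1-t\ge\sigma/8$ and $y\le2x$, the intensity of $Z_B$ is at most $8/\sigma+18xI_1$. As $t_2-t_1\le\sigma/4$, the compensator of $Z_B-18Z_A$ is at most $2$.

The martingale part of $Z_B-18Z_A$ has bounded jumps, and its quadratic variation is $O(\sum\beta^2)=O(\rho)$ w.h.p. It therefore tends to $0$ in probability. Hence $Z_B\le18Z_A+3$ w.h.p.

On the other hand, every $\beta$ here is at most $1/2$, so Lemma 6 gives
$$Z_A+Z_B=\sum\beta\ge\frac12\log\frac{y(t_2)}{y(t_1)}\ge\frac12\log\frac c\gamma.$$
Therefore $\prod(1-\kappa)\le e^{-Z_A}\lesssim\gamma^{1/38}$. ∎

**Theorem 4.** *If $\Lambda\to\infty$, the maximum of $\mathrm{ov}(S)$ over all sides $S$ of all MST edges tends to $0$ in probability. In particular, GOPC does no better than chance.*

*Proof.* List the objects of $K$, starting with $H$ in depth-first preorder of its subtree of the MST. Apply Lemma 1 to the first $j$ objects, obtaining $P_i(j)$ with conditional mean $\mu_i(j)$.

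Each $\mu_i$ increases from $0$ to $1$, in steps of size $O(1/(\eta n))=o(1)$ by Lemma 6. Lemma 8 gives
$$|\mu_A(j)-\mu_B(j)|\lesssim\gamma^{1/38},\qquad 1-\mu_i(|H|)\lesssim\gamma,\qquad \operatorname{Var}(P_i(j)\mid\mathcal F)\le\gamma^2.$$
Apply Chebyshev's inequality at $\lesssim\gamma^{-1/2}$ indices whose values of $\mu_i$ are at most $\sqrt\gamma$ apart, and use monotonicity between them. Except with probability $\lesssim\sqrt\gamma$, we get $|P_i(j)-\mu_i(j)|\le2\sqrt\gamma$ for all $i$ and $j$.

On this event, the preimage under $\varphi$ of any interval of the list has overlap $\lesssim\gamma^{1/38}$. Each fiber, and also $\varphi^{-1}(K\setminus H)$, has $\lesssim\sqrt\gamma\,n$ objects.

Let $S$ be a side of an MST edge. Then $S\cap H$ is an interval, or the complement in $H$ of an interval. The fibers are disjoint subtrees, so the edge splits at most one of them. Thus $S$ agrees with $\varphi^{-1}(S\cap H)$ outside that fiber and $\varphi^{-1}(K\setminus H)$. It follows that $\mathrm{ov}(S)\lesssim\gamma^{1/38}$ for all such $S$ at once. Let $\gamma\to0$. ∎

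The theorem covers even an oracle that knows $A$ and $B$ when it chooses the edge. It also covers any bounded number of deleted edges, since each resulting part is a rooted subtree with boundedly many disjoint rooted subtrees removed.

### 4.2 Methods that use only the minimax distance

Now hide the clusters by taking $A$ to be a uniformly random half of $U=\{1,\dots,2n\}$. The next theorem applies to the objective of [3], the kernel of [4], and spectral clustering of the matrix $d$.

**Theorem 5.** *Let $\delta=0$ and $1\ll\eta n\ll n^{2/3}$. For every set $S$ computed from $d$ and independent randomness, $\mathrm{ov}(S)\to0$ in probability.*

*Proof.* It suffices to treat deterministic rules. Let $\tau_v=1$ on $A$ and $\tau_v=-1$ on $B$, and write $\tau(S)=\sum_{v\in S}\tau_v$. Fix a small $\gamma>0$.

Let $K_0$ be the largest component of $G(1+\gamma)$. Let $K_0\subset K_1\subset\cdots$ be the successive components containing it, and put $D_j=K_j\setminus K_{j-1}$. All these sets are functions of $d$. Call $(d,\tau)$ *typical* if
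$$c\gamma n\le|K_0|\le\sqrt\gamma\,n,\quad \max d\le T,\quad \sum_j|D_j|^2\le n\log^2n,\quad \max_j|\tau(K_j)|\le n^{0.7}.$$

*Step 1: atypical pairs have probability $\lesssim\sqrt\gamma$.* Section 3.3 applies because $\Lambda\to0$. W.h.p. its set $K(1+\gamma)$ is connected, as in the proof of Theorem 2, and the other components have size $o(n)$ by Lemma 4. Hence it equals $K_0$. Lemmas 3 and 5, with connectivity at time $T$, give the first two conditions.

On $\mathcal G_t$, the sum $\sum|D_j|^2$ grows with intensity at most $2\,\mathbb E\sum_C|C|^3=O(n)$. This gives the third.

For the fourth, use Lemma 2 with $h=1/n$. By DKW, w.h.p. both $s=x$ and $s=y$ satisfy
$$s=1-e^{-ts}+O(n^{-1/3}\log n)\qquad\text{for all }t\in[1+\gamma,T].$$
For $t\ge1$, the function $(1-e^{-ts})/s$ has slope at most $-1/4$ on $(0,1]$. So $|x-y|\le n^{-0.3}$ whenever $x,y\gtrsim\gamma$. Given weights for which $|K_0\cap A|\gtrsim\gamma n$, there is probability $\gtrsim\gamma$ that exactly one mark is at most $h$ and that it lies in $K_0$. The estimate therefore holds w.h.p. for the sets $K_j$ too.

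*Step 2: the likelihood barely changes under sign flips.* Extend the model to all $\tau\in\{\pm1\}^U$, with rate $1/n$ between equal signs and $\eta/n$ between unequal signs. Components $C$ and $C'$ merge at rate
$$R=\frac{(1+\eta)|C||C'|+(1-\eta)\tau(C)\tau(C')}{2n}.$$
The matrix $d$ is equivalent to the list of merges and their times. Each pair of objects contributes to the total merging rate until the merge that unites it. Hence the density of $d$ is
$$f(d\mid\tau)=\prod_{\text{merges}}R\,e^{-tR},$$
where $t$ is the time of the merge.

Obtain $\tau'$ by multiplying $\tau$ on each $D_j$ by an independent fair sign, and let $\bar f(d\mid\tau)$ be the mean of $f(d\mid\tau')$. Suppose that $(d,\tau)$ is typical. By Kolmogorov's inequality, at least half of the choices of signs have $\max_j|\tau'(K_j)|\le2n^{0.7}$.

Only the merges of $D_j$ with $K_{j-1}$ change their rates. For these choices of signs, each such rate changes by a factor $1+O(n^{-0.3})$, and it is at most $2|D_j|$. Therefore
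$$f(d\mid\tau)\le e^{O(n^{0.7}\log n)}\,\bar f(d\mid\tau). \tag{11}$$

*Step 3: conclusion.* The function $4^{-n}\bar f(d\mid\tau)$ is a probability density for $(d,\tau)$ that is invariant under the flips. Under it, given $d$ and the orbit of $\tau$, the quantity $\tau(S\setminus K_0)$ is a sum of independent symmetric terms bounded by $|D_j|$.

The true density is $\binom{2n}n^{-1}f\le(2n+1)4^{-n}f$ on balanced $\tau$. By (11) and Hoeffding's inequality,
$$\mathbb P\bigl(\text{typical},\ |\tau(S\setminus K_0)|>\gamma n\bigr)\le\exp\Bigl(O(n^{0.7}\log n)-\frac{\gamma^2n}{2\log^2n}\Bigr)\to0.$$
Thus $\mathrm{ov}(S)\le\gamma+\sqrt\gamma$, except with probability $\lesssim\sqrt\gamma$. Let $\gamma\to0$. ∎

Theorem 5 does not contradict Theorem 2. The matrix $d$ records when a component joins the giant, but not where it attaches. The rule for reassigning noise reads the point of attachment from the MST.

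### 4.3 Single linkage and separation

The remaining entries of Table 1 are elementary. Let $\delta=0$. The shortest bridge is exponential with rate $\eta n$.

- If $\eta n\log n\to0$, it exceeds $T$ w.h.p. The separation property then holds, and single linkage is exact.
- If $\eta n\log n\to\infty$, it is $o(\log n)$ w.h.p. A second-moment count shows that $G(\frac13\log n)$ still has isolated objects, so separation fails.
- If $\eta n\to0$, choose $t\to\infty$ with $t\eta n\to0$. W.h.p. $G(t)$ has no bridge, and its largest component has overlap $1-o(1)$. The lower end of the range in Theorem 5 is therefore sharp.

## 5 Conclusion

In this model GOPC separates clusters joined by polynomially many bridges, and no other rule for cutting the MST has a better threshold. For equal densities, its advantage over methods that see only the minimax distance comes from the reassignment of noise. Unequal densities are costly: a fixed difference lowers the tolerance from $n^{2/3}$ bridges to $n^{1/3}$.

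The impossibility results concern these two classes of methods, and do not restrict algorithms that use all the weights. We have not determined the limiting overlap when $\Lambda$ is of constant order. The corresponding thresholds for more than two clusters and for Euclidean data also remain open here.
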